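# Certifying the interaction structure of local quantum Hamiltonians

Claude

*Autonomous unpublished manuscript*

## Abstract

A local Hamiltonian can be certified against a fully specified target with total evolution time $O(1/\varepsilon)$. We study targets that leave some coefficients free, as happens when only an interaction graph is claimed. The unknown $n$-qubit Hamiltonian is $k$-local for a constant $k\ge2$ and has operator norm at most one. It is accessed through forward time evolution, with arbitrary controls and ancillas. Distances are in normalized Frobenius norm.

**Interaction graphs.** For $2$-local Hamiltonians, the worst-case evolution time over graphs of maximum degree at most $d$ is $\widetilde\Theta(\min\{\sqrt d/\varepsilon,\ \varepsilon^{-4/3}\})$, independently of $n$.

**Higher locality.** Any set of free Pauli coefficients can be handled in time $O(n^{\lfloor k/2\rfloor/2}/\varepsilon)$. In the worst case this is optimal up to logarithms, once $\varepsilon$ is below an inverse polynomial in $n$.

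**Time reversal.** With backward evolution, time $O(1/\varepsilon)$ suffices for all these tasks. Our lower bounds use only diagonal Hamiltonians, so time reversal gives a polynomial advantage even for testing Ising models.

## 1 Introduction

The specification of a quantum device rarely fixes every coupling. It typically says which qubits interact and leaves the strengths to calibration. Checking it means detecting couplings that should be absent, such as crosstalk, among legitimate couplings that are unknown and may be much stronger.

Bluhm, Caro, Escudero Gutiérrez, Lee, Oufkir, Rouzé and Shin [BCE+26] solved the fully specified case. They certify a local Hamiltonian in evolution time $O(1/\varepsilon)$, whatever the number of qubits. Later work showed that this Heisenberg scaling fails for nonlocal Hamiltonians unless time can be reversed [ELZ26, ACC+26]. One might therefore expect that a locality promise can always stand in for time reversal. We examine this through the following question:

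*How much forward evolution does it take to certify which interactions a local Hamiltonian has?*

For two-body interactions we determine the worst-case answer up to logarithms. Heisenberg scaling survives on bounded-degree graphs. On general graphs, the best bound independent of $n$ has exponent $4/3$.

### 1.1 Results and technical overview

Let $\mathcal P_k$ be the set of non-identity Pauli strings of weight at most $k$. The unknown Hamiltonian is $H=\sum_{P\in\mathcal P_k}h_PP$, with $\|H\|_{\rm op}\le1$. We are given a set $S\subseteq\mathcal P_k$ of *allowed* strings, and call $F=\mathcal P_k\setminus S$ the *forbidden* strings. The normalized Frobenius distance from $H$ to the span of $S$ is

$$\delta(H)=\Big(\sum_{P\in F}h_P^2\Big)^{1/2}.$$

To *certify $S$* is to decide, with probability at least $2/3$, whether $\delta(H)=0$ or $\delta(H)\ge\varepsilon$. A known target can be subtracted by Trotterization, so $S=\emptyset$ is the intolerant problem of [BCE+26]. To *certify a graph $G$*, take $k=2$ and allow all one-qubit strings and all strings supported on edges of $G$.

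Throughout, $0<\varepsilon\le1/2$ and $j=\lfloor k/2\rfloor$. Constants may depend on $k$, and tildes hide powers of $\log(1/\varepsilon)$.

**Result 1.** *Let $H$ be $2$-local with $\|H\|_{\rm op}\le1$, and let $1\le d<n$. Every graph of maximum degree at most $d$ can be certified in forward evolution time*

$$\widetilde O\big(\min\{\sqrt d/\varepsilon,\ \varepsilon^{-4/3}\}\big).$$

*For each $d$ and $\varepsilon$, some such graph requires this time up to logarithms, even if $H$ is promised to be diagonal.*

**Result 2.** *Let $H$ be $k$-local with $\|H\|_{\rm op}\le1$. Every $S$ can be certified in forward time $O(n^{j/2}/\varepsilon)$. If $\varepsilon\le c\,n^{-j-1/2}/\log^3n$ for a suitable constant $c>0$, some $S$ requires $\widetilde\Omega(n^{j/2}/\varepsilon)$.*

**Result 3.** *Under the same promise on $H$, a bound on forward time valid for all $n$ and $S$ must be $\widetilde\Omega(\varepsilon^{-(3j+1)/(2j+1)})$. For $k=2,3$ this is attained up to logarithms. With time reversal, $O(1/\varepsilon)$ suffices for every $k$, $n$ and $S$.*

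#### 1.1.1 The algorithms

Following [KL25], we confine the evolution to a reference state and the states obtained from it by forbidden Pauli strings. The reference couples to the other states with strength $\delta(H)$. The obstacle is that $H$ also causes hopping among those states, which stops the signal from accumulating coherently.

The first algorithm suppresses hopping by attaching an ancilla color to each forbidden string. Using $\kappa$ colors weakens the signal by only $\sqrt\kappa$.

The second algorithm estimates the hopping and cancels it. For a bounded Hamiltonian with $k\le3$, time $\widetilde O(\mu^{-2})$ reduces its effective strength to $\mu$. Detection then costs $\widetilde O(\mu/\varepsilon^2)$. The two costs balance at $\mu=\varepsilon^{2/3}$.

#### 1.1.2 The lower bound

We give the allowed couplings random values and purify this randomness. The purifying register then records the time integrals of the allowed spin products. By linear regression, it can predict the integrals of the forbidden products. The predicted part of the signal is a phase on that register, which the algorithm cannot see.

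Forward evolution can only increase the residual covariance of the regression. We use this monotonicity to bound the remaining signal, however fast the controls are.

### 1.2 Related work

**Testing Pauli supports.** Testing whether a Hamiltonian is supported on a given set of Pauli strings was introduced in [BCO24]. Kallaugher and Liang [KL25] test locality in time $O(1/\varepsilon^2)$, or $O(1/\varepsilon)$ with time reversal. Their approach applies to any $S$, and we claim no novelty for the last sentence of Result 3. Other recent testing and certification algorithms appear in [KK26, ST26].

**The cost of forward evolution.** Tang and Wright [TW25] showed that amplitude amplification needs inverses. The Hamiltonian testing lower bounds of [ELZ26, ACC+26] use nonlocal instances. The overhead of reversing two-body interactions by local controls was studied in [JWB02], but such bounds do not constrain a tester, which need not reverse anything. To our knowledge, no polynomial separation between forward and reversible access was known for a testing problem under a constant-locality promise.

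**Borrowed techniques.** The fourth-moment analysis of a randomly timed experiment comes from [BCE+26]. Recording queries in a Fourier-transformed purification follows Zhandry [Zha19]. Our potential function is modeled on the analysis of recursive least squares [LW82]. Lemma 8 is a Littlewood-type mixed-norm inequality, and Lemma 11 is a form of max-norm matrix completion [FS11]. We include proofs of both.

### 1.3 Discussion and open problems

The absence of $n$ from the bound of [BCE+26] relies on two things: locality, and knowledge of the strong couplings. Removing the second already costs a polynomial factor.

**Individual graphs.** Our lower bound concerns a particular family of graphs. Which graph parameter determines the complexity for each $G$?

**Locality four and above.** For $k\ge4$, the $n$-independent exponent lies between $(3j+1)/(2j+1)$ and $2$. We do not determine it.

**Other resources.** We count only evolution time and assume exact controls. Gate counts, noise and tolerant testing are not addressed.

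## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\|\cdot\|_{\rm HS}$ for its unnormalized Frobenius norm.

### 2.1 Access via dynamics

An algorithm interleaves a bounded number of queries $e^{-itH}$, $t\ge0$, with arbitrary $H$-independent operations on the system and ancillas. Times may be chosen adaptively. The cost is the largest possible sum of the times.

By rounding times to a fine grid, deferring measurements and adding idle queries, an algorithm of cost at most $T$ becomes a unitary circuit with fixed query times summing to $T$. The loss in success probability is arbitrarily small.

**Lemma 4.** *Let $V_a$ be known unitaries, $p_a$ probabilities and $H'$ a known Hamiltonian, all on the system and ancillas. Evolution for time $t$ under $\sum_ap_aV_a^\dagger(H\otimes I)V_a+H'$ can be implemented to any accuracy with forward time $t$.*

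This is the Lie–Trotter formula, and we suppress its arbitrarily small error. Averaging over $I$ and $2\Pi-I$ implements the compression $\Pi(H\otimes I)\Pi$ on the range of any known projector $\Pi$.

### 2.2 The escape test

**Lemma 5.** *Let $J=|b\rangle\langle0|+|0\rangle\langle b|+M$, where $b\perp|0\rangle$ and $M$ is Hermitian with $M|0\rangle=0$. Evolve $|0\rangle$ under $J$ for a uniformly random time in $[0,\tau]$, and measure whether the state has left $|0\rangle$. If $b=0$, it never has. Otherwise it has with probability at least*

$$\frac1{14}\left(1+\frac1{\tau^2|b|^2}+\frac{|Mb|^2}{|b|^4}\right)^{-1}.$$

*Proof.* We have $1-\sin(y)/y\ge\frac17\min\{1,y^2\}$. By Cauchy–Schwarz, every real random variable $Y$ therefore satisfies

$$\mathbb E\Big[1-\frac{\sin Y}{Y}\Big]\ge\frac17\,\mathbb E\frac{Y^2}{1+Y^2}\ge\frac17\cdot\frac{(\mathbb EY^2)^2}{\mathbb EY^2+\mathbb EY^4}.\tag{1}$$

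Draw $\lambda,\lambda'$ independently from the spectral measure of $J$ in $|0\rangle$. The escape probability is the left side of (1) for $Y=\tau(\lambda-\lambda')$. The first, second and fourth moments of $\lambda$ are $0$, $|b|^2$ and $|b|^4+|Mb|^2$. Hence $\mathbb EY^2=2\tau^2|b|^2$ and $\mathbb EY^4\le8\tau^4(|b|^4+|Mb|^2)$. ∎

### 2.3 Standard inequalities

- **Bonami** [O'D14]. A degree-$q$ polynomial $f$ of uniform signs satisfies $\mathbb Ef^4\le9^q(\mathbb Ef^2)^2$. For $q\le2$, also $\Pr[|f|>s\|f\|_2]\le Ce^{-cs}$.
- **Matrix concentration** [Tro12]. Take $m$ independent copies of an $R\times R$ matrix $X$ with $0\preceq X\preceq KI$ and $\mathbb EX=I$. Their average is at least $I/2$ except with probability $Re^{-m/(8K)}$. For symmetric $R\times R$ matrices $E_a$ and independent standard Gaussians $g_a$, we have $\Pr[\|\sum g_aE_a\|>s]\le2R\exp(-s^2/(2\|\sum E_a^2\|))$.
- **Johnson–Lindenstrauss.** Any $m$ vectors of norm at most one can be mapped to vectors of norm at most two in dimension $O(\tau^{-2}\log m)$, changing all inner products by at most $\tau$.
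- **Markov's polynomial inequality.** A polynomial of degree $\ell$ bounded by $K$ on $[0,1]$ has derivative bounded by $2\ell^2K$ there. Taking inner products extends this to Hilbert-space-valued polynomials.

## 3 Certification by coloring

Say that distinct $P,P'\in F$ *conflict* if they have equal weight and $PP'$ is, up to a phase, an element of $S$. Let $\Delta$ be the maximum degree of the conflict graph.

**Theorem 6.** *For $k$-local $H$ with $\|H\|\le1$, the set $S$ can be certified in forward time $O(\sqrt{\Delta+1}/\varepsilon)$. Moreover, $\Delta=O(n^j)$ for every $S$, and $\Delta=O(d)$ when certifying a graph of maximum degree at most $d$.*

*Proof.* Suppose $P$ and $P'$ conflict. The symmetric difference of their supports has at most $k$ elements, and the two supports have equal size. So $P'$ acts on at most $j$ qubits outside the support of $P$, which gives $\Delta=O(n^j)$. Equal weights also force the allowed string $PP'$ to overlap $P$. For a graph this gives $\Delta\le2(3+9d)$.

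Give each weight its own palette of $2\Delta+1$ colors, for a total of $\kappa=k(2\Delta+1)$. Color the forbidden strings one at a time. Choose $c(P)$ uniformly from its palette, excluding the colors of conflicting strings already colored. Any two distinct strings then share a color with probability at most $1/(\Delta+1)$.

Let $|I\rangle$ be a maximally entangled state on $2n$ qubits, and let $|P\rangle=(P\otimes I)|I\rangle$. Add a color register, and compress $H$ to the span of the orthonormal vectors

$$|0\rangle=\kappa^{-1/2}\sum_{c}|c\rangle|I\rangle,\qquad|\widetilde P\rangle=|c(P)\rangle|P\rangle\quad(P\in F).$$

The compression has the form in Lemma 5, with $b=\kappa^{-1/2}\sum_{P\in F}h_P|\widetilde P\rangle$. Thus $|b|^2=\delta(H)^2/\kappa$.

Put $a_P=|h_P|$ for $P\in F$ and $a_P=0$ otherwise, and multiply strings modulo phases. Strings of the same color do not conflict, so

$$|\langle\widetilde{P'}|M|\widetilde P\rangle|=\mathbf 1[c(P)=c(P')]\,a_{PP'}.$$

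Expanding the square and averaging over the coloring gives

$$\mathbb E|Mb|^2\le\frac1{\kappa(\Delta+1)}\sum_{P'}\Big(\sum_Pa_Pa_{PP'}\Big)^2.$$

Identify Pauli strings with $\mathbb F_2^{2n}$. The sum on the right is the fourth moment of the polynomial with Fourier coefficients $a_P$, which has degree at most $2k$. Bonami's inequality bounds it by $81^k\delta(H)^4$. Therefore $\mathbb E|Mb|^2\le2k\,81^k|b|^4$.

Run the escape test with $\tau=\sqrt\kappa/\varepsilon$ and reject on escape. It never rejects when $\delta(H)=0$. When $\delta(H)\ge\varepsilon$, Lemma 5 and Jensen's inequality give a constant rejection probability. A constant number of independent repetitions finishes the proof. ∎

**With time reversal.** Omit the colors, so that $|b|=\delta(H)$, and let $R=I-2|0\rangle\langle0|$. Backward evolution permits negative weights in Lemma 4. We can then implement $(J-RJR)/2$, which has the same $b$ and has $M=0$. Lemma 5 gives time $O(1/\varepsilon)$.

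## 4 Certification in time $\widetilde O(\varepsilon^{-4/3})$

**Theorem 7.** *Let $H$ be $k$-local with $k\le3$ and $\|H\|\le1$. Every $S$ can be certified in forward time $\widetilde O(\varepsilon^{-4/3})$, independently of $n$.*

### 4.1 Two lemmas

For a multilinear polynomial $f$, put $\gamma_i=\partial_if$ and $\theta_i=(\mathbb E\gamma_i(x)^2)^{1/2}$, with $x$ uniform in $\{\pm1\}^n$.

**Lemma 8.** *If $\deg f\le3$ and $|f|\le1$ on $\{\pm1\}^n$, then $\theta_i\le1$ and $\sum_i\theta_i=O(1)$.*

*Proof.* The first claim follows from Parseval's identity. By multilinearity, $|f|\le1$ on $[-1,1]^n$. Since $f$ is at most cubic on lines through the origin, it is $O(1)$ on $[-2,2]^n$.

For sign vectors $x,x'$, the cubic $s\mapsto f(x+sx')$ is then $O(1)$ on $[-1,1]$. So is its derivative at zero, $\sum_ix_i'\gamma_i(x)$. Choosing $x'$ gives $\sum_i|\gamma_i(x)|=O(1)$. Finally, $\mathbb E\gamma_i^4\le81\theta_i^4$ and Hölder's inequality give $\mathbb E|\gamma_i|\ge\theta_i/9$. ∎

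The next lemma produces a *symmetric* estimate of a matrix, as a control Hamiltonian requires. It may use far fewer samples than the dimension.

**Lemma 9.** *Let $(g,y)$ be a random pair of vectors in $\mathbb R^R$. Suppose $|g|^2\le\Gamma$ and the coordinates of $y$ are independent, centered and in $[-1,1]$. Let $A$ be symmetric with $\|\mathbb Egy^{\mathsf T}-A\|_{\rm HS}\le\mu$, where $\mu^2\le\Gamma$.*

*Two independent batches of $O(\Gamma\mu^{-2}\log(2R/\eta))$ samples yield a symmetric $\widehat A$ with the following property. With probability at least $1-\eta$ over the first batch, every $z$ satisfies*

$$\mathbb E\,|(\widehat A-A)z|^2=O(\mu^2)\,|z|^2,$$

*where the expectation is over the second batch.*

*Proof.* Let $\Sigma=\mathbb Egg^{\mathsf T}$, and let $\widehat\Sigma$ be its empirical version from the first batch. Apply matrix concentration to $gg^{\mathsf T}+\mu^2I$, conjugated by $(\Sigma+\mu^2I)^{-1/2}$. With probability at least $1-\eta$,

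$$\Sigma\preceq2\widehat\Sigma+\mu^2I.\tag{2}$$

Work in an eigenbasis of $\widehat\Sigma$, with eigenvalues $s_1\ge s_2\ge\cdots$. Their sum is at most $\Gamma$, so the number $l_0$ of eigenvalues above $\mu^2$ is at most $\Gamma/\mu^2$. For each sample in the second batch, define

$$X_{ll'}=X_{l'l}=y_l\,g_{l'}\qquad(l\le l',\ l\le l_0),$$

and set the other entries to zero. Let $\widehat A$ be the average of these matrices.

*Bias.* Let $\Pi$ project onto the coordinates above $l_0$. Then $\mathbb EX$ is within $\sqrt2\mu$ of $A-\Pi A\Pi$ in Frobenius norm. By (2) and Cauchy–Schwarz, $\|\Pi\,\mathbb Egy^{\mathsf T}\|\le\sqrt3\mu$. Hence $\|\mathbb EX-A\|=O(\mu)$.

*Variance.* For a unit vector $z$,

$$(Xz)_l=g_l\sum_{l'\le\min(l,l_0)}y_{l'}z_{l'}+\mathbf 1[l\le l_0]\,y_l\sum_{l'>l}g_{l'}z_{l'}.$$

Let $Y$ be the largest square among the $2R$ variables $y_l$ and $\sum_{l'\le l}y_{l'}z_{l'}$. Each is the inner product of $y$ with a vector of norm at most one. By Hoeffding's inequality, $\mathbb E[Y\mathbf 1_{Y>\Lambda}]\le1/R$ for some $\Lambda=O(\log2R)$. Splitting on the event $Y\le\Lambda$ and using (2),

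$$\mathbb E|Xz|^2\le2\Lambda\Big(\Gamma+\sum_{l\le l_0}(2s_l+\mu^2)\Big)+\frac{2(R+1)\Gamma}{R}=O(\Gamma\log2R).$$

Dividing by the batch size gives $O(\mu^2)$. ∎

### 4.2 Proof of Theorem 7

We may assume that $\varepsilon$ is below a small constant. Put $\mu=\varepsilon^{2/3}$. We describe a test that never rejects when $\delta(H)=0$ and rejects with constant probability when $\delta(H)\ge\varepsilon$. Repetition then proves the theorem.

**Step 0: make the Hamiltonian diagonal.** Choose a uniformly random Pauli axis on each qubit and rename it $Z$. Use Lemma 4 to average over conjugation by all $Z$-strings. The result is a diagonal Hamiltonian, given by a polynomial $f$ as in Lemma 8.

Each forbidden string survives with probability at least $1/27$. So with probability at least $1/54$, the surviving forbidden coefficients have squared norm at least $\delta(H)^2/54$.

Let $A$ be the symmetric matrix of quadratic coefficients of $f$, so that $A_{il}=\mathbb E[x_l\gamma_i(x)]$. Evolving $|+\rangle^{\otimes n}$ for time $s$ gives

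$$\Pr[X_i=-1]=\mathbb E\sin^2(s\gamma_i),\qquad\langle Y_iZ_l\rangle=\mathbb E[x_l\sin(2s\gamma_i)]\quad(l\ne i).\tag{3}$$

**Step 1: sort the qubits by influence.** Let $t=1,2,4,\dots$, stopping at the first value that is at least $\mu^{-2}$. For each $t$, perform $C\log(1/\varepsilon)$ experiments with $s$ uniform in $[0,t]$, measuring all qubits in the $X$ basis.

The flip probability of qubit $i$ is at most $t^2\theta_i^2$. By (1) and Bonami's inequality, it is at least a constant $c_0$ when $t\theta_i\ge1$. Say that $i$ *passes* at $t$ if its flip frequency is at least $c_0/2$. Put $i$ in the class $I_t$ for the first such $t$, and in $I_\infty$ if there is none.

By Lemma 8, only $O(t)$ qubits have $t\theta_i\ge1$. Each fails to pass with probability at most $\varepsilon^{10}$. A qubit with $t^2\theta_i^2\le c_0/20$ passes with probability at most

$$(2et^2\theta_i^2/c_0)^{c_0C\log(1/\varepsilon)/2}\le t^2\theta_i^2\varepsilon^{10}.$$

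Since $\sum_i\theta_i^2=O(1)$, the union bound does not depend on $n$. With probability at least $0.99$, all finite classes satisfy

$$|I_t|=O(t),\qquad\theta_i\le2/t\quad(i\in I_t),$$

and $\theta_i\le\mu^2$ on $I_\infty$. In particular, the block of $A$ on $I_\infty$ has squared Frobenius norm at most $\sum_{i\in I_\infty}\theta_i^2=O(\mu^2)$.

**Step 2: estimate $A$ within each class.** Fix a finite class $I_t$ and put $\Omega=C\log(1/\varepsilon)/t$. The Fourier series of the triangle wave gives

$$\gamma=\Omega\sum_{m\ge1\text{ odd}}\frac8{\pi^2m^2}(-1)^{(m-1)/2}\sin\frac{m\pi\gamma}{2\Omega}\qquad(|\gamma|\le\Omega).\tag{4}$$

One sample is produced as follows.

1. Draw an odd $m$ with probability $8/(\pi^2m^2)$, and evolve $|+\rangle^{\otimes n}$ for time $m\pi/(4\Omega)$.
2. Measure each qubit of $I_t$ in the $Y$ or the $Z$ basis, chosen by an independent fair coin.
3. Let $y$ contain the $Z$ outcomes, with zeros elsewhere. Let $g$ contain the $Y$ outcomes times $4\Omega(-1)^{(m-1)/2}$, with zeros elsewhere.

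If $m>\varepsilon^{-10}$, skip the evolution and set $g=0$. A sample then costs expected time $O(t)$.

The coordinates of $y$ are independent and centered, because the evolution is diagonal. By (3), (4) and the tail bound for $\gamma_i$, each entry of $\mathbb Egy^{\mathsf T}$ is within $O(\varepsilon^9)$ of the corresponding entry of $A$. As $|I_t|=O(\mu^{-2})$, the total Frobenius error is at most $\mu$.

Lemma 9 applies with $\Gamma=\Theta(\log^2(1/\varepsilon)/t)$ and $\eta=\varepsilon$. It uses $\widetilde O(1/(t\mu^2))$ samples, hence expected time $\widetilde O(\mu^{-2})$.

Let $\widehat A$ be the direct sum of these estimates, with zero on $I_\infty$. Let $A'$ be the part of $A$ within classes. With probability at least $0.99$ over the first batches,

$$\mathbb E|(\widehat A-A')z|^2=O(\mu^2)|z|^2\qquad\text{for every }z.\tag{5}$$

If this step is about to exceed a large constant times the bound on its expected cost, stop and accept. This has probability at most $0.01$.

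**Step 3: cancel the hopping and test.** Group the forbidden $Z$-strings into *sectors*, according to how many qubits they have in each class. There are $O(\log^3(1/\varepsilon))$ sectors.

For a sector of weight $\ell\le3$, compress the Hamiltonian to the span of $|0\rangle=|+\rangle^{\otimes n}$ and the states $Z_U|0\rangle$ with $Z_U$ in the sector. In the notation of Lemma 5, $b$ lists the coefficients in the sector.

The entry of $M$ between $U$ and $U'$ is the coefficient of $f$ on their symmetric difference. That set has even size and $\deg f\le3$. So the entry vanishes unless $U'$ replaces one qubit $i$ of $U$ by a qubit $l$, necessarily of the same class. In that case it equals $A'_{il}$.

Identify $\ell$-subsets with normalized symmetric tensors in $(\mathbb R^n)^{\otimes\ell}$. Then $M$ is the compression of $\sum_{p=1}^{\ell}A'^{(p)}$, where $A'^{(p)}$ acts on the $p$-th factor. Define the known operator $\widehat M$ from $\widehat A$ in the same way. Applying (5) to the slices of $b$ gives

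$$\mathbb E|(M-\widehat M)b|^2=O(\mu^2)|b|^2.$$

Subtract $\widehat M$ using Lemma 4. Run the escape test $\widetilde O(\mu^2/\varepsilon^2)$ times per sector with $\tau=1/\mu$, and reject if any run escapes.

If $\delta(H)=0$, then $b=0$ in every sector, so no run escapes, whatever the estimates are. If $\delta(H)\ge\varepsilon$ and the earlier steps succeed, some sector has $|b|=\widetilde\Omega(\varepsilon)$. With probability at least $0.9$, it also has $|(M-\widehat M)b|=O(\mu|b|)$. By Lemma 5, each run on that sector then escapes with probability $\widetilde\Omega(\varepsilon^2/\mu^2)$.

The total time is $\widetilde O(\mu^{-2}+\mu/\varepsilon^2)=\widetilde O(\varepsilon^{-4/3})$. ∎

## 5 The lower bound

**Theorem 10.** *Fix $k\ge2$. Let $\nu$ be a sufficiently large integer, $N=\nu^j$ and $n\ge2j\nu$. There is a set $S\subseteq\mathcal P_k$ such that, whenever $\varepsilon\le c/(N\sqrt\nu\log^3N)$, certifying $S$ requires forward time*

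$$\Omega\left(\frac{\sqrt N}{\varepsilon\log^{5/2}N}\right).$$

*This holds even for diagonal $H$ with $\|H\|\le1$. For $k=2$, the set $S$ comes from a graph of maximum degree less than $2\nu$.*

### 5.1 The forbidden pattern

**Lemma 11.** *For large $N$, there are sets $F_1,\dots,F_N\subseteq[N]$, each of size at least $N/3$, with the following property. Suppose $Z_{il}=\langle a_i,b_l\rangle$ for vectors of norm at most one, and $Z_{il}=0$ whenever $l\notin F_i$. Then $\|Z\|_{\rm HS}^2\le C_1N\log^3N$.*

*Proof.* Put each $l$ in each $F_i$ independently with probability $1/2$. The size condition holds with high probability.

Fix a dyadic $\tau$ between $N^{-1/2}/2$ and $1$. Apply Johnson–Lindenstrauss to the $2N$ vectors and round their coordinates to multiples of $N^{-3}$. This gives a family, independent of the $F_i$, of $\exp(O(\tau^{-2}N\log^2N))$ matrices. Every such $Z$ is at entrywise distance less than $\tau/2$ from some $Z'$ in the family.

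Let $E(Z')=\{(i,l):|Z'_{il}|\ge\tau/2\}$. This set contains every position where $|Z_{il}|\ge\tau$, and it lies inside the pattern. A fixed set $E$ lies inside the random pattern with probability $2^{-|E|}$. By a union bound over $\tau$ and $Z'$, with high probability every admissible $Z$ has $O(\tau^{-2}N\log^2N)$ entries of modulus at least $\tau$.

Sum over the $O(\log N)$ values of $\tau$. Entries below $N^{-1/2}$ contribute at most $N$. ∎

### 5.2 The hard instances

Use $2j$ blocks of $\nu$ qubits and leave any others idle. For a spin configuration $x$, define vectors in $\{\pm1\}^N$ by

$$u=x^{(1)}\otimes\cdots\otimes x^{(j)},\qquad v=x^{(j+1)}\otimes\cdots\otimes x^{(2j)}.$$

Identify monomials $\chi_P(x)$ with $Z$-strings $P$. Forbid the monomials $u_iv_l$ with $l\in F_i$, and allow everything else. For $k=2$, declare exactly these pairs to be non-edges among the $2\nu$ active qubits, and make idle qubits isolated.

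Write $O_i=[N]\setminus F_i$. Let $\mathcal N$ be the set of allowed monomials $v_lv_{l'}$ with $l\ne l'$ and $u_iv_l$ with $l\in O_i$. Put

$$\eta=10^{-6},\qquad T=\frac{c_1\sqrt N}{\varepsilon\log^{5/2}N},\qquad\sigma=\frac{T}{C_2\sqrt{N\log N}},\qquad L=\frac{2C_1T\log^3N}{\eta},$$

where $c_1$ is small, $C_2$ is large, and we take $C_1\ge1$.

Draw independent $h_P\sim\mathsf N(0,1/(4\sigma^2))$ for $P\in\mathcal N$. For a row $i$ and a vector $B\in\mathbb R^{F_i}$, consider

$$H_B(x)=\sum_{P\in\mathcal N}h_P\chi_P(x)+u_i\langle B,v_{F_i}\rangle.$$

The null instance has $B=0$. The alternative has $B\sim\mathsf N(0,\beta I)$ with $\beta=6\varepsilon^2/N$, for a row $i$ chosen later.

Gaussian tail bounds, with a union bound over the $2^{2j\nu}$ configurations, show that two things hold except with probability $\eta$. First, $\|H_B\|=O(\varepsilon N\sqrt\nu\log^3N)$, which is at most one when $c$ is small enough in terms of $c_1$ and $C_2$. Second, $\delta(H_B)=|B|\ge\varepsilon$ in the alternative.

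A correct algorithm of cost $T$, put in the fixed-time form of Section 2.1, would therefore have average acceptance probabilities differing by more than $1/4$, for every $i$. We show that this is impossible.

### 5.3 Recording and regression

Purify $h$ in an environment $L^2(\mathbb R^{\mathcal N})$ with coordinates $D_P$, representing $h_P$ as the momentum conjugate to $D_P$. The initial wavefunction is the square root of the $\mathsf N(0,\sigma^2I)$ density.

During a query, the component with spin configuration $x$ moves along the line $\dot D_P=\chi_P(x)$ and acquires the phase generated by $B$. Between queries, the algorithm applies a unitary that depends on neither $D$ nor $B$.

At elapsed query time $t$, define a matrix $V$ and vectors $c_i\in\mathbb R^{O_i}$ by

$$V_{ll}=T+t,\qquad V_{ll'}=D_{v_lv_{l'}}\quad(l\ne l'),\qquad(c_i)_l=D_{u_iv_l}.$$

Initially $V-TI=\sum_PD_PE_P$, where $E_P$ marks the positions of the monomial $\chi_P$. Each $E_P$ is the adjacency matrix of a matching, and $\sum_PE_P^2=(N-1)I$. For large $C_2$, concentration shows that initially

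$$\|V-TI\|\le T/4,\qquad|c_i|\le T/4\quad\text{for all }i,$$

except on a set of probability at most $\eta$. Delete that part of the initial wavefunction. This changes every later state by at most $\sqrt\eta$ in norm.

Fix a row $i$, and abbreviate $F=F_i$, $O=O_i$ and $c=c_i$ for the rest of the proof. Along each line, $\dot V=vv^{\mathsf T}$ and $\dot c=u_iv_O$. So throughout the support of the state,

$$V\succeq\tfrac34TI,\qquad\begin{pmatrix}T+t&c^{\mathsf T}\\c&V_{OO}\end{pmatrix}\succeq\tfrac12TI.$$

Define the following functions of $(t,D)$:

$$Q=V_{FF}-V_{FO}V_{OO}^{-1}V_{OF},\qquad W=T+t-c^{\mathsf T}V_{OO}^{-1}c,\qquad\Phi=V_{FO}V_{OO}^{-1}c.$$

Then $Q\succ0$ and $T/2\le W\le2T$, and initially $|\Phi|\le T/12$. Define also the regression residuals

$$r=v_F-V_{FO}V_{OO}^{-1}v_O,\qquad w=u_i-c^{\mathsf T}V_{OO}^{-1}v_O.$$

Since $\|V\|\le\operatorname{Tr}V\le2NT$, we have $|r|\le4N^{3/2}$. Differentiating along a line gives

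$$\dot Q=rr^{\mathsf T},\qquad\dot W=w^2,\qquad u_iv_F-\dot\Phi=wr.\tag{6}$$

Thus $Q$ and $W$ only increase. Backward evolution would reverse these signs.

Call row $i$ *good* at $(t,D)$ if $\|Q\|\le L$. By (6), a row that becomes bad along a line stays bad.

**Lemma 12.** *At every point in the support of the state, at most $\eta N$ rows are bad.*

*Proof.* We have $Q^{-1}=(V^{-1})_{FF}$. Each bad row therefore has a unit vector $z_i$, supported on $F_i$, with $z_i^{\mathsf T}V^{-1}z_i<1/L$. Let $Z$ have these rows, and zero rows elsewhere. Then

$$Z_{il}=\langle V^{-1/2}z_i,\ V^{1/2}e_l\rangle,$$

and the two vectors have norms at most $L^{-1/2}$ and $\sqrt{2T}$. By Lemma 11, the number of bad rows is $\|Z\|_{\rm HS}^2\le(2T/L)\,C_1N\log^3N=\eta N$. ∎

Let $\Theta_B$ be the joint state of the algorithm and the environment, multiplied by $e^{\mathrm i\langle B,\Phi\rangle}$. This phase acts only on the environment, so it does not affect acceptance probabilities. Let $\Psi_B$ be the restriction of $\Theta_B$ to the points where row $i$ is good. By (6), along each line,

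$$\dot\Psi_B=-\mathrm i\,w\langle B,r\rangle\Psi_B\tag{7}$$

until the row becomes bad. At that moment $\Psi_B$ drops to zero.

### 5.4 The main estimate

Let $\Delta_B=\sum_{l\in F}\partial^2/\partial B_l^2$. A direct hybrid argument bounds each second derivative of the algorithm's state by $T^2$, which gives $NT^2$ for the sum. The next lemma replaces the factor $N$ by a polylogarithm. Norms of states include integration over $D$.

**Lemma 13.** *For every $B$, the final state satisfies $\|\Delta_B\Psi_B\|=O(T^2\log^5N)$.*

*Proof.* Write $\Psi=\Psi_B$, $\xi=\mathrm i\nabla_B\Psi$ and $\zeta=-\Delta_B\Psi$. Here $\xi$ is a tuple of states indexed by $F$. Differentiating (7) gives

$$\dot\xi=-\mathrm iw\langle B,r\rangle\xi+wr\Psi,\qquad\dot\zeta=-\mathrm iw\langle B,r\rangle\zeta+2w\,r^{\mathsf T}\xi.\tag{8}$$

Initially $\xi=-\Phi\Psi$ and $\zeta=|\Phi|^2\Psi$.

We use positive quadratic forms whose coefficients depend only on $(t,D)$. The algorithm's unitaries preserve such forms, and deleting points that become bad can only decrease them. It therefore suffices to differentiate them along the lines during queries, and then integrate.

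*First potential.* The modulus of $\Theta_B$ is constant along lines and $\dot W=w^2$. Hence

$$\int_0^T\|w\Psi\|^2dt\le\langle\Theta_B,W\Theta_B\rangle\Big|_0^T\le\tfrac32T.$$

For $0<z\le1$, put $K_z=((4L/z)I+Q)^{-1}$ and $y_z=r^{\mathsf T}K_z\xi$. Since $\dot K_z=-K_zrr^{\mathsf T}K_z$, equation (8) gives

$$\frac d{dt}\langle\xi,K_z\xi\rangle\le-\|y_z\|^2+2\operatorname{Re}\langle y_z,w\Psi\rangle\le-\tfrac12\|y_z\|^2+2\|w\Psi\|^2.$$

The initial value of this potential is at most $T$. Also $K_1\succeq I/(5L)$ at good points. It follows that

$$\int_0^T\|y_z\|^2dt\le8T,\qquad\|\xi(t)\|^2\le20LT\quad\text{for all }t.\tag{9}$$

*Removing the resolvent.* We need to control $r^{\mathsf T}\xi$ itself. Write $\|\cdot\|_*$ for the norm $(\int_0^T\|\cdot\|^2dt)^{1/2}$, and expand

$$4L\,y_z=\sum_{m\ge0}(-1)^mz^{m+1}a_m,\qquad a_m=r^{\mathsf T}\big(Q/(4L)\big)^m\xi.$$

Using $\|Q\|\le L$, $|r|\le4N^{3/2}$, $T\le L$ and (9), we get $\|a_m\|_*\le18\cdot4^{-m}N^{3/2}L\sqrt T$.

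Truncate the series at degree $\ell=\lceil\log_2N\rceil$. For large $N$, the omitted tail has norm at most $L\sqrt T$. By (9), the resulting polynomial in $z$ has norm at most $13L\sqrt T$ on $[0,1]$. Its derivative at zero is $a_0$, so Markov's polynomial inequality gives

$$\|r^{\mathsf T}\xi\|_*\le26\,\ell^2L\sqrt T.\tag{10}$$

*Second potential.* By (6) and (8),

$$\frac d{dt}\langle\zeta,W^{-1}\zeta\rangle\le-\|w\zeta/W\|^2+4\operatorname{Re}\langle w\zeta/W,\ r^{\mathsf T}\xi\rangle\le4\|r^{\mathsf T}\xi\|^2.$$

The initial value is at most $T^3$, and $W\le2T$. Together with (10), this gives

$$\|\zeta(T)\|^2\le2T\big(T^3+4\cdot26^2\,\ell^4L^2T\big).$$

Since $L=O(T\log^3N)$, the lemma follows. ∎

### 5.5 Completing the proofs

*Proof of Theorem 10.* All states below are taken at the final time. The null state $\Theta_0$ does not depend on $i$. By Lemma 12, we can therefore choose a row with $\|\Psi_0\|^2\ge(1-\eta)^2\ge1-2\eta$.

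The map $B\mapsto\Psi_B$ is smooth with bounded derivatives. The heat equation and Lemma 13 give

$$\big\|\mathbb E_{B\sim\mathsf N(0,\beta I)}\Psi_B-\Psi_0\big\|\le\frac\beta2\sup_B\|\Delta_B\Psi_B\|=O\Big(\frac{\varepsilon^2T^2\log^5N}{N}\Big)\le\eta,$$

provided $c_1$ is small enough. Since $\langle\Psi_0,\Theta_B\rangle=\langle\Psi_0,\Psi_B\rangle$ and $\|\Theta_B\|\le1$,

$$\mathbb E_B\|\Theta_B-\Psi_0\|^2\le1-\|\Psi_0\|^2+2\eta\le4\eta.$$

Also $\|\Theta_0-\Psi_0\|^2\le2\eta$. Restoring the deleted part of the initial wavefunction changes each of the two states by at most $\sqrt\eta$.

The average acceptance probabilities on the null and the alternative thus differ by at most $12\sqrt\eta<1/4$. This contradicts Section 5.2. ∎

*Proof of Results 1–3.* The upper bounds are Theorems 6 and 7 and the remark ending Section 3. For the lower bounds, apply Theorem 10 with the following choices, where $c'$ is a small constant.

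- For Result 1, take $k=2$ and $\nu=\lfloor\min\{(d+1)/2,\ c'\varepsilon^{-2/3}/\log^2(1/\varepsilon)\}\rfloor$.
- For Result 2, take $\nu=\lfloor n/(2j)\rfloor$.
- For Result 3, take the largest $\nu$ permitted by the condition on $\varepsilon$. Then $\sqrt N=\widetilde\Theta(\varepsilon^{-j/(2j+1)})$.

If the chosen $\nu$ is below the constant that Theorem 10 requires, the claim reduces to the standard $\Omega(1/\varepsilon)$ bound for distinguishing $0$ from $\varepsilon Z_1Z_2$. ∎
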